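\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sgn}{\mathrm{sgn}\,}

\begin{document}
\title{A lower bound for the Tsallis relative entropy\\ and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Hiai and Petz bounded the Umegaki relative entropy from both sides, and Furuichi extended their upper bound to the Tsallis relative entropy $D_\lambda$. We supply the lower bound. For $0<\lambda\le1$, $p>0$ and $n\ge3$, the inequality
$$
D_\lambda(X|Y)\ge -Tr[X\ln_\lambda (Y^{p/2}X^{-p}Y^{p/2})^{1/p}]
$$
holds for all positive definite $n\times n$ matrices if and only if $p\ge\lambda(1-\lambda)$. The exact range is also found for every other real $\lambda\neq0$, and for $n=2$. For $n\ge3$ we determine the optimal power of the condition number of $X$ that restores the underlying trace inequality outside its range. We do the same for the upper bound when $\lambda\le1$, $\lambda\ne0$.

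\section{Introduction}

In 1993, Hiai and Petz \cite{HP} proved that the Umegaki relative entropy satisfies
\begin{equation}\label{HP}
\frac1p Tr[X\log (Y^{-p/2}X^pY^{-p/2})]\le Tr[X(\log X-\log Y)]\le\frac1p Tr[X\log (X^{p/2}Y^{-p}X^{p/2})]
\end{equation}
for all positive matrices $X,Y$ and all $p>0$. Here and below, positive means positive definite. For real $\lambda\ne0$, let $\ln_\lambda X\equiv(X^\lambda-I)/\lambda$. The Tsallis relative entropy is
$$
D_\lambda(X|Y)\equiv\frac{Tr[X-X^{1-\lambda}Y^\lambda]}{\lambda},
$$
and the two halves of (\ref{HP}) are the limits as $\lambda\to0$ of
\begin{eqnarray}
D_\lambda(X|Y)&\ge&-Tr[X\ln_\lambda(Y^{p/2}X^{-p}Y^{p/2})^{1/p}],\label{lower}\\
D_\lambda(X|Y)&\le&-Tr[X\ln_\lambda(X^{-p/2}Y^{p}X^{-p/2})^{1/p}].\label{upper}
\end{eqnarray}

For $0<\lambda\le1$, the upper bound (\ref{upper}) was proved for $p=1$ in \cite{FYK} and for $p\ge1$ by Furuichi \cite{Fu}, who also gave a numerical counter-example at $p=0.3$, $\lambda=0.9$. Seo \cite{Seo} and Fujii and Seo \cite{FS} extended it to $0<|\lambda|\le1$ and $p\ge|\lambda|$; for negative $\lambda$ it is the trace form of an inequality from \cite{BLP}. Recently Vuong \cite{Vu}, answering a question of Liu and Cheng \cite{LC}, determined for which $p<|\lambda|$ the trace inequality behind these results is reversed.

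Much less is known about the lower bound. A different deformation of the case $p=1$, namely $D_\lambda(X|Y)\ge Tr[X^{1-\lambda}\ln_\lambda(Y^{-1/2}XY^{-1/2})]$ for $0<\lambda\le1$, was obtained under the assumption $I\le Y\le X$, and it can fail without that assumption \cite{Fu2,FH}. Some special cases of (\ref{lower}) are known inequalities in another form. For example, $p=|\lambda|$ is a rearrangement inequality \cite{Bou}, and $\lambda=1$ follows from the Golden-Thompson inequality and its complement in \cite{HP}. As far as we know, the range of (\ref{lower}) has not been determined.

We show that, in each dimension $n\ge3$, inequality (\ref{lower}) holds for all positive $X$ and $Y$ if and only if
\begin{equation}\label{range}
\begin{cases}
\dfrac{|\lambda|}{1+|\lambda|}\le p\le1+|\lambda| & (\lambda<0),\\[2mm]
p\ge\lambda(1-\lambda) & (0<\lambda\le1),\\[1mm]
p\ge\lambda-1 & (\lambda>1).
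\end{cases}
\end{equation}
Thus every $p>0$ is allowed at $\lambda=0$ and at $\lambda=1$, but only $p\ge1/4$ works for all the orders between them. Section 2 proves the inequality for all parameters with a power of the condition number of $X$ as a factor. For $0<\lambda<1$ it also treats the $\alpha$-$z$-R\'enyi relative entropies. Section 3 constructs examples showing that these powers are optimal. In Section 4, the same family of examples gives the exact rate at which (\ref{upper}) fails when $\lambda\le1$ and $p<|\lambda|$.

We use the following notation. The operator norm is $\|\cdot\|$, the condition number is $\kappa(X)\equiv\|X\|\,\|X^{-1}\|$, and $x_+\equiv\max\{x,0\}$. Throughout, $p>0$ and $\lambda\neq0$, and we write $\mu\equiv-\lambda$ when $\lambda<0$. We put
$$
T\equiv(Y^{p/2}X^{-p}Y^{p/2})^{1/p}
$$
and
$$
Q_\lambda\equiv Tr[X^{1-\lambda}Y^\lambda],\quad
G_{\lambda,p}\equiv Tr[XT^\lambda],\quad
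F_{\lambda,p}\equiv Tr[X(X^{-p/2}Y^pX^{-p/2})^{\lambda/p}].
$$
Then (\ref{lower}) and (\ref{upper}) are respectively equivalent to
$$
(Q_\lambda/G_{\lambda,p})^{\sgn\lambda}\le1,\qquad (F_{\lambda,p}/Q_\lambda)^{\sgn\lambda}\le1 .
$$
These ratios do not change when $X$ and $Y$ are multiplied by positive scalars. Hence all ranges and exponents below remain the same if we consider only invertible density matrices.

\section{Trace inequalities giving a lower bound}

In this section, we estimate the ratio of $Q_\lambda$ and $G_{\lambda,p}$. We freely use the L\"owner-Heinz inequality: if $0<B\le A$ and $0\le t\le1$, then $B^t\le A^t$ and $A^{-t}\le B^{-t}$. We also use the identity
\begin{equation}\label{polar}
(C^*C)^k=C^*(CC^*)^{k-1}C\qquad(k>1),
\end{equation}
which follows from the polar decomposition of $C$. We begin with three known tools.

\begin{Lem}{\bf (\cite{Fur})}\label{furuta}
If $0<B\le A$, $r\ge1$ and $s\ge0$, then
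$$
(A^{s/2}B^rA^{s/2})^{(1+s)/(r+s)}\le A^{1+s}.
$$
\end{Lem}

\begin{Lem}{\bf (cf.\ \cite{Fur2})}\label{cond}
If $V,W>0$ and $V^\theta\le W^\theta$ for some $0<\theta\le1$, then $V\le\kappa(W)^{1-\theta}W$.
\end{Lem}
{\it Proof}:
Since $\|V\|\le\|W\|$, we have $V\le\|W\|^{1-\theta}V^\theta\le\|W\|^{1-\theta}W^\theta\le\kappa(W)^{1-\theta}W$.
\hfill\qed

\medskip
The third tool is the antisymmetric tensor method, as used by Ando and Hiai \cite{AH}.

\begin{Lem}\label{tensor}
Let $\Phi(X,Y)$ and $\Psi(X,Y)$ be two expressions with positive values, formed from $X$ and $Y$ by taking products and real powers of positive matrices. Suppose that they are homogeneous of the same nonzero degree in $Y$, and let $b\ge0$. If $\Psi\le I$ implies $\Phi\le\kappa(X)^bI$ in every dimension, then $Tr[\Phi]\le\kappa(X)^b\,Tr[\Psi]$ for all positive $X$ and $Y$.
\end{Lem}
{\it Proof}:
Rescaling $Y$ gives $\|\Phi\|\le\kappa(X)^b\|\Psi\|$. Apply this to $\wedge^kX$ and $\wedge^kY$. The map $\wedge^k$ preserves products and powers, and $\kappa(\wedge^kX)\le\kappa(X)^k$. Hence, for every $k$, the product of the $k$ largest eigenvalues of $\Phi$ is at most that of $\kappa(X)^b\Psi$. This weak log-majorization implies the trace inequality \cite[Chapter II]{Bh}.
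\hfill\qed

\medskip
For positive $\lambda$, we regard the definition of $T$ as a quadratic equation for $Y^{p/2}$. The following lemma controls the powers of its solution.

\begin{Lem}\label{key}
Let $0<B\le A$ and $0<r<s$, and let $R>0$ satisfy $RA^rR=B^s$. Put $d\equiv s-r$. Then
$$
R^{2\sigma/d}\le B^\sigma\qquad\mbox{for }\ 0\le\sigma\le\min\{s,d+1\}.
$$
\end{Lem}
{\it Proof}:
Put $\rho\equiv\min\{r,1\}$, so that $\min\{s,d+1\}=d+\rho$. We claim that
\begin{equation}\label{step}
RB^\tau R\le B^{\tau+d}\qquad(0\le\tau\le\rho).
\end{equation}

First let $\tau=\rho$. If $r\le1$, then $RB^rR\le RA^rR=B^{r+d}$. If $r>1$, put
$$
W\equiv(B^{-s/2}A^{-r}B^{-s/2})^{1/(r+s)}.
$$
The equation for $R$ gives $RB^{-s}R=A^{-r}$. Therefore $(B^{-s/2}RB^{-s/2})^2=W^{r+s}$, that is, $R=B^{s/2}W^{(r+s)/2}B^{s/2}$. Lemma \ref{furuta}, applied to $A^{-1}\le B^{-1}$, gives $W^{1+s}\le B^{-1-s}$. Thus $B^{1+s}\le W^{-1-s}$, and also $W^{r-1}\le B^{1-r}$ because $0<r-1<1+s$. It follows that
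$$
RBR=B^{s/2}W^{(r+s)/2}B^{1+s}W^{(r+s)/2}B^{s/2}\le B^{s/2}W^{r-1}B^{s/2}\le B^{1+d}.
$$

Next, put $\varphi(\zeta)\equiv\|B^\zeta RB^{-\zeta-d/2}\|$ for $\zeta\in\mathbb C$. This is the norm of an entire function, and it depends only on the real part of $\zeta$. Inequality (\ref{step}) says that $\varphi(\tau/2)\le1$. Taking adjoints, we find
$$
\varphi(-\rho/2-d/2)=\varphi(\rho/2)\le1.
$$
By the three lines theorem, $\varphi\le1$ on $[-\rho/2-d/2,\,\rho/2]$. This proves (\ref{step}).

The case $\tau=0$ is $R^2\le B^d$, which gives the lemma for $0\le\sigma\le d$. If $d<\sigma\le d+\rho$ and the lemma holds for $\sigma-d$, then (\ref{step}) gives
$$
R^{2\sigma/d}=R\,R^{2(\sigma-d)/d}R\le RB^{\sigma-d}R\le B^\sigma .
$$
Finitely many such steps cover the whole interval.
\hfill\qed

\medskip
For $0<\lambda<1$ and $z>0$, we consider more generally
$$
Q_{\lambda,z}\equiv Tr[(X^{\nu/2}Y^{\lambda/z}X^{\nu/2})^z],\qquad \nu\equiv\frac{1-\lambda}{z}.
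$$
This trace defines the $\alpha$-$z$-R\'enyi relative entropy of order $\alpha=1-\lambda$ \cite{AD}. We have $Q_{\lambda,1}=Q_\lambda$, while $z=1-\lambda$ corresponds to the sandwiched R\'enyi relative entropy.

\begin{The}\label{thz}
For positive matrices $X$ and $Y$, $0<\lambda<1$ and $p,z>0$, we have
\begin{equation}\label{ineqz}
Q_{\lambda,z}/G_{\lambda,p}\le\kappa(X)^{b_z},\qquad
b_z\equiv\left(1-\lambda-z\min\{1,p/\lambda\}\right)_+ .
\end{equation}
\end{The}
{\it Proof}:
Assume that $X^{1/2}T^\lambda X^{1/2}\le I$. Then Lemma \ref{key} applies with
$$
A=X^{-1},\quad B=T^\lambda,\quad R=Y^{p/2},\quad r=p,\quad s=p/\lambda,
$$
and it gives
\begin{equation}\label{YT}
Y^{\sigma\lambda/(1-\lambda)}\le T^{\lambda\sigma}\qquad\mbox{for }\ 0\le\sigma\le\min\left\{\frac p\lambda,\ \frac{p(1-\lambda)}{\lambda}+1\right\}.
\end{equation}
Choose $\sigma=\min\{\nu,1,p/\lambda\}$. Since $\sigma\le1$, we have $T^{\lambda\sigma}\le X^{-\sigma}$, and hence $(Y^{\lambda/z})^{\sigma/\nu}\le(X^{-\nu})^{\sigma/\nu}$. Lemma \ref{cond} yields $Y^{\lambda/z}\le\kappa(X)^{\nu-\sigma}X^{-\nu}$, so that
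$$
(X^{\nu/2}Y^{\lambda/z}X^{\nu/2})^z\le\kappa(X)^{z(\nu-\sigma)}I=\kappa(X)^{b_z}I .
$$
This matrix and $X^{1/2}T^\lambda X^{1/2}$ both have degree $\lambda$ in $Y$, so Lemma \ref{tensor} completes the proof.
\hfill\qed

\medskip
We now pass to all real orders.

\begin{The}\label{thall}
For positive matrices $X$ and $Y$, $\lambda\ne0$ and $p>0$, we have
\begin{equation}\label{ineqall}
(Q_\lambda/G_{\lambda,p})^{\sgn\lambda}\le\kappa(X)^b,
\end{equation}
where
$$
b\equiv\begin{cases}
\left(1-\dfrac{p(1+\mu)}{\mu}\right)_++\mu\left(1-\dfrac{1+\mu}{p}\right)_+ & (\lambda=-\mu<0),\\[3mm]
(1-\lambda-p/\lambda)_+ & (0<\lambda\le1),\\[1mm]
(\lambda-1-p)_+ & (\lambda>1).
\end{cases}
$$
\end{The}
{\it Proof}:
For $0<\lambda<1$, take $z=1$ in Theorem \ref{thz}. The case $\lambda=1$ follows by continuity.

Let $\lambda>1$ and assume that $X^{1/2}T^\lambda X^{1/2}\le I$, that is, $X\le T^{-\lambda}$. Since $Y^{p/2}T^{-p}Y^{p/2}=X^p$, Lemma \ref{key} applies with
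$$
A=T^{-\lambda},\quad B=X,\quad R=Y^{p/2},\quad r=p/\lambda,\quad s=p,\quad d=p(\lambda-1)/\lambda .
$$
We may take $\sigma=\min\{p,\lambda-1\}$, because $p\le d+1$ when $p\le\lambda$, and $\lambda-1<d$ when $p>\lambda$. Thus $Y^{\sigma\lambda/(\lambda-1)}\le X^\sigma$. Lemma \ref{cond} with $\theta=\sigma/(\lambda-1)$ gives $Y^\lambda\le\kappa(X)^bX^{\lambda-1}$. Now apply Lemma \ref{tensor} with $\Phi=X^{(1-\lambda)/2}Y^\lambda X^{(1-\lambda)/2}$.

Finally let $\lambda=-\mu<0$. Put
$$
A\equiv Y^\mu,\quad B\equiv X^{1+\mu},\quad t\equiv\frac p\mu,\quad s\equiv\frac p{1+\mu},\quad d\equiv t-s=\frac t{1+\mu},
$$
and $M\equiv A^{-t/2}B^sA^{-t/2}$. Then $T^\lambda=M^{1/t}$ and $X^{-1}=B^{-d/t}$. We use Lemma \ref{tensor} with $\Psi=B^{1/2}A^{-1}B^{1/2}$ and $\Phi=X^{1/2}T^\lambda X^{1/2}$. It suffices to assume $B\le A$ and to prove $M^{1/t}\le\kappa(X)^bX^{-1}$.
\begin{itemize}
\item[(i)] If $\mu\le p\le1+\mu$, then $s\le1\le t$. Hence $M\le A^{-d}$, and $M^{1/t}\le A^{-d/t}\le B^{-d/t}=X^{-1}$.

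\item[(ii)] If $p>1+\mu$, then $1<s<t$. From $B^s\le\|B\|^{s-1}A$ we get $M\le\|B\|^{s-1}A^{1-t}$. Therefore
$$
M^{1/t}\le\|B\|^{(s-1)/t}A^{-(t-1)/t}\le\|B\|^{(s-1)/t}B^{-(t-1)/t}\le\kappa(B)^{(s-1)/t}B^{-d/t},
$$
and the last matrix is $\kappa(X)^bX^{-1}$.

\item[(iii)] If $p<\mu$, then $s<t<1$. In this case
\begin{equation}\label{neg}
M^k\le A^{-kd}\qquad\mbox{for }\ 0\le k\le k_0\equiv\min\{1/t,\,t/d\}.
\end{equation}
This is an instance of the Furuta inequality with negative powers \cite{Tan}; we recall the induction in order to check the parameters. For $k\le1$ it follows from $M\le A^{-d}$. Let $1<k\le k_0$, and put $C\equiv B^{s/2}A^{-t/2}$ and $N\equiv CC^*$, so that $M=C^*C$. We first show that $N^{k-1}\le B^{-(k-1)d}$. For $k\le2$ this follows from $N\le B^{-d}$. For $k>2$, we have
$$
0<t+(k-2)d\le t+d/t-2d=t(1-d/t)+(1-t)d/t\le1 .
$$
Hence (\ref{polar}) and the case $k-2$ of (\ref{neg}) give
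$$
N^{k-1}=CM^{k-2}C^*\le B^{s/2}A^{-t-(k-2)d}B^{s/2}\le B^{-(k-1)d}.
$$
Since $s-(k-1)d=t-kd\in[0,1]$, we conclude that
$$
M^k=C^*N^{k-1}C\le A^{-t/2}B^{t-kd}A^{-t/2}\le A^{-kd},
$$
which proves (\ref{neg}). As $k_0d\le d/t<1$, we obtain $M^{k_0}\le B^{-k_0d}$. This says that $(M^{1/t})^\theta\le X^{-\theta}$ for $\theta=k_0t=\min\{1,p(1+\mu)/\mu\}$. Since $b=1-\theta$, Lemma \ref{cond} gives the assertion.
\end{itemize}
\hfill\qed

\section{Counter-examples and the exact range of the parameters}

In this section, we show that the exponents of Section 2 cannot be decreased. We call the exponent $\gamma$ in an estimate of a ratio by $\kappa(X)^\gamma$ {\it optimal in dimension $n$} if the following holds. There is a constant $c>0$ such that, for every sufficiently large $h$, the ratio is at least $ch^\gamma$ for some positive $n\times n$ matrices $X,Y$ with $\kappa(X)=h$. Below, $c$ denotes positive constants that may depend on $\lambda,p,z$ but not on $h$.

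Commuting matrices give the ratio $1$, so only positive exponents need examples. For a fixed $X>0$, each of our traces extends continuously, as a function of $Z\equiv Y^\lambda$, to all non-negative $Z$, and it is positive for $Z\ne0$. For $\lambda<0$, this is seen by writing
$$
T^\lambda=(Z^{p/(2\mu)}X^pZ^{p/(2\mu)})^{\mu/p}.
$$
We may therefore use a singular $Z$ in an example, and replace it afterwards by $Z+\delta I$ with $\delta>0$ small. All our matrices $X$ have the eigenvalue $1$. Thus $X\oplus I$ and $Z\oplus0$ carry the examples to higher dimensions with the same condition number.

The main examples use, for $h\ge3$, the matrix
$$
X_h\equiv\begin{pmatrix}2&1/\sqrt2&-1/\sqrt2\\ 1/\sqrt2&h/2+1&h/2-1\\ -1/\sqrt2&h/2-1&h/2+1\end{pmatrix}.
$$
Its eigenvalues are $h$, $3$ and $1$, with unit eigenvectors $f\equiv(0,1,1)/\sqrt2$ and $(\sqrt2,\pm1,\mp1)/2$. Hence $\kappa(X_h)=h$, and the upper left $2\times2$ block of $X_h^t$ is
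$$
K_t\equiv\begin{pmatrix}\alpha_t&\beta_t\\ \beta_t&(\alpha_t+h^t)/2\end{pmatrix},\qquad
\alpha_t\equiv\frac{3^t+1}{2},\quad\beta_t\equiv\frac{3^t-1}{2\sqrt2}.
$$
Since $X_h^t\ge h^tff^*$, we have
\begin{equation}\label{Kt}
K_t\ge\diag(0,h^t/2)\qquad(t\in\mathbb R).
\end{equation}
On the other hand, $K_{-p}$ converges as $h\to\infty$ to a positive matrix with determinant $3^{-p}/2$ and nonzero off-diagonal entry $\beta_{-p}$. The third dimension is what allows $K_1$ to be unbounded while $K_{-p}$ stays uniformly invertible.

The next lemma says that taking a high power does not reduce the order of magnitude of a small off-diagonal entry's contribution. The counter-examples of Vuong \cite{Vu} likewise use a small component of the top eigenvector.

\begin{Lem}\label{corner}
For a nonzero non-negative $2\times2$ matrix $M$ and $k>0$, we have
$$
(M^k)_{22}\ge\|M\|^{k-2}|M_{12}|^2 .
$$
\end{Lem}
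{\it Proof}:
Write $M=m_2I+(m_1-m_2)uu^*$ with $m_1\ge m_2\ge0$ and a unit vector $u$. Then $|M_{12}|\le m_1|u_2|$ and $(M^k)_{22}\ge m_1^k|u_2|^2$.
\hfill\qed

\begin{The}\label{thopt}
The exponents $b_z$ in (\ref{ineqz}) and $b$ in (\ref{ineqall}) are optimal in every dimension $n\ge3$.
\end{The}
{\it Proof}:
The following five examples cover all cases with a positive exponent. In the first two, $X=X_h$.
\begin{itemize}
\item[(i)] Let $0<\lambda<1$. We prescribe $T$ and solve for $Y$. Put $\varepsilon\equiv h^{-p/(2\lambda)}$, $E\equiv\diag(1,\varepsilon^2)$, $K\equiv K_{-p}$ and
$$
R\equiv\frac{E+\varepsilon\sqrt{\det K}\,K^{-1}}{\left(Tr[KE]+2\varepsilon\sqrt{\det K}\right)^{1/2}}>0 .
$$
The Cayley-Hamilton theorem for $KE$ gives
$$
EKE+\varepsilon^2(\det K)K^{-1}=Tr[KE]\,E,
$$
and therefore $RKR=E$. Take $Y=R^{2/p}\oplus0$. Then $T^\lambda=\diag(1,1/h,0)$, so that
$$
G_{\lambda,p}=5/2+1/h\le3 .
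$$
By the convergence of $K$ noted above, both $\|R\|$ and $|R_{12}|/\varepsilon$ have finite positive limits as $h\to\infty$. Lemma \ref{corner} now gives
$$
Q_{\lambda,z}\ge\langle X^{\nu/2}Y^{\lambda/z}X^{\nu/2}f,f\rangle^z
=\left\{\frac{h^\nu}{2}\left(R^{2\lambda/(pz)}\right)_{22}\right\}^z
\ge c\,(h^\nu\varepsilon^2)^z=c\,h^{1-\lambda-zp/\lambda}.
$$

\item[(ii)] Let $\lambda=-\mu<0$ and $Z=\diag(1,h^{-1-\mu},0)$. The formula for $K_{1+\mu}$ shows that $Q_\lambda$ is bounded in $h$. Put
$$
\varepsilon\equiv h^{-p(1+\mu)/(2\mu)},\qquad\Delta\equiv\diag(1,\varepsilon),\qquad M\equiv\Delta K_p\Delta .
$$
Then $T^\lambda=M^{\mu/p}\oplus0$ and $M_{12}=\varepsilon\beta_p$. Since $\varepsilon^2h^p=h^{-p/\mu}\to0$, we have $\|M\|\to\alpha_p$. By (\ref{Kt}) and Lemma \ref{corner},
$$
G_{\lambda,p}=Tr[K_1M^{\mu/p}]\ge\frac h2(M^{\mu/p})_{22}\ge c\,h\varepsilon^2=c\,h^{1-p(1+\mu)/\mu}.
$$
\end{itemize}
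The remaining examples are two-dimensional. Let $X=\diag(1,x)$ and $Z=vv^*$ with $v=(\sqrt{1-w},\sqrt w)$, and put $m(t)\equiv1-w+wx^t$. Then
$$
Q_\lambda=m(1-\lambda),\qquad Q_{\lambda,z}=m(\nu)^z,\qquad G_{\lambda,p}=m(1)\,m(-p\,\sgn\lambda)^{|\lambda|/p}.
$$
\begin{itemize}
\item[(iii)] For $0<\lambda<1$, take $x=h$ and $w=1/h$. Then $G_{\lambda,p}\le2$ and $Q_{\lambda,z}\ge h^{1-\lambda-z}$.
\item[(iv)] For $\lambda>1$, take $x=1/h$ and $w=h^{-p}$. Then $G_{\lambda,p}\le2^{\lambda/p}$ and $Q_\lambda\ge h^{\lambda-1-p}$.
\item[(v)] For $\lambda=-\mu<0$, take $x=h$ and $w=h^{-1-\mu}$. Then $Q_\lambda\le2$ and $G_{\lambda,p}\ge h^{\mu(p-1-\mu)/p}$.
\end{itemize}
\hfill\qed

\medskip
Our main result follows.

\begin{The}\label{main}
Let $n\ge3$ and $p>0$.
\begin{itemize}
\item[(i)] For $\lambda\ne0$, the inequality
$$
D_\lambda(X|Y)\ge-Tr[X\ln_\lambda(Y^{p/2}X^{-p}Y^{p/2})^{1/p}]
$$
holds for all positive $n\times n$ matrices $X$ and $Y$ if and only if (\ref{range}) holds.
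\item[(ii)] For $0<\lambda<1$ and $z>0$, the inequality $Q_{\lambda,z}\le G_{\lambda,p}$ holds for all positive $n\times n$ matrices $X$ and $Y$ if and only if $z\ge1-\lambda$ and $pz\ge\lambda(1-\lambda)$.
\end{itemize}
\end{The}
{\it Proof}:
The conditions say that $b=0$ and $b_z=0$, respectively. They are sufficient by Theorems \ref{thall} and \ref{thz}. When they fail, the corresponding ratio is unbounded by Theorem \ref{thopt}.
\hfill\qed

\begin{Rem}
Every fixed $p>0$ satisfies (\ref{range}) for small $\lambda>0$. Letting $\lambda\to0$, we recover the first inequality of (\ref{HP}) in its whole range.

If $0<\lambda<1$ and $p>\lambda(1-\lambda)$, then equality holds in (\ref{lower}) exactly when $XY=YX$. Indeed, Theorem \ref{thz} gives $Q_{\lambda,z}\le G_{\lambda,p}$ for some $z<1$, and $Q_{\lambda,z}$ is strictly decreasing in $z$ for non-commuting matrices \cite{FrS}.
\end{Rem}

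For larger $p$, the lower bound survives even a measurement. The limit $\lambda\to0$ of the next result at $p=1$ corresponds to the comparison with Donald's relative entropy in \cite{CL}.

\begin{Cor}
Let $X,Y$ be positive matrices, $0<\lambda<1$ and $p\ge1-\lambda$. Let $x_i$ and $y_i$ be the diagonal entries of $X$ and $Y$ in an orthonormal eigenbasis of $T$. Then
$$
\frac1\lambda\sum_i\left(x_i-x_i^{1-\lambda}y_i^\lambda\right)\ge-Tr[X\ln_\lambda T].
$$
For $1/2\le\lambda<1$ and $n\ge3$, the condition $p\ge1-\lambda$ is also necessary for this to hold for all $X$ and $Y$.
\end{Cor}
{\it Proof}:
The value $\sigma=(1-\lambda)/\lambda$ is allowed in (\ref{YT}). Indeed, the upper limit there is $p/\lambda$ when $p\le1$, and it exceeds $p(1-\lambda)/\lambda$ when $p>1$. Thus $X^{1/2}T^\lambda X^{1/2}\le I$ implies $Y\le T^{1-\lambda}$. Lemma \ref{tensor} with $\Phi=T^{(\lambda-1)/2}YT^{(\lambda-1)/2}$ gives $Tr[YT^{\lambda-1}]\le G_{\lambda,p}$. If $t_i$ are the eigenvalues of $T$, then H\"older's inequality yields
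$$
\sum_ix_i^{1-\lambda}y_i^\lambda\le\Big(\sum_ix_it_i^\lambda\Big)^{1-\lambda}\Big(\sum_iy_it_i^{\lambda-1}\Big)^\lambda\le G_{\lambda,p},
$$
which is the assertion.

For $1/2\le\lambda<1$, the monotonicity of the sandwiched R\'enyi relative entropy of order $\lambda$ \cite{FL} gives $Q_{\lambda,\lambda}\le\sum_ix_i^{1-\lambda}y_i^\lambda$ in any orthonormal basis. The necessity therefore follows from Theorem \ref{main} (ii) with $z=\lambda$.
\hfill\qed

\medskip
We close this section by showing that, for $\lambda<1$, the obstruction at small $p$ does need three dimensions. We use the following result of Vuong.

\begin{Lem}{\bf (\cite[Theorem 4.4]{Vu})}\label{vuong}
For positive $2\times2$ matrices $A$ and $B$, $r\ge0$ and $k\ge1$,
$$
Tr[A^r(A^{1/2}BA^{1/2})^k]\le Tr[A^{r+k}B^k].
$$
\end{Lem}

\begin{The}
Let $p>0$. If $0<\lambda\le1$, then (\ref{lower}) holds for all positive $2\times2$ matrices. For $\lambda<0$ it holds for all such matrices if and only if $p\le1+|\lambda|$, and for $\lambda>1$ if and only if $p\ge\lambda-1$.
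\end{The}
{\it Proof}:
The necessity follows from examples (iv) and (v) above. By Theorem \ref{thall}, it remains to prove (\ref{lower}) for $\lambda<1$ and $p<|\lambda|$.

The matrices $Y^{p/2}X^{-p}Y^{p/2}$ and $X^{-p/2}Y^pX^{-p/2}$ have the same spectrum, which has at most two points. On it, $t^{\lambda/p}$ agrees with an affine function whose slope $\eta$ satisfies $\lambda\eta\ge0$. In a basis where $X=\diag(\xi_1,\xi_2)$, we get
\begin{eqnarray*}
G_{\lambda,p}-F_{\lambda,p}&=&\eta\left(Tr[XY^{p/2}X^{-p}Y^{p/2}]-Tr[X^{1-p}Y^p]\right)\\
&=&\eta\,(\xi_1-\xi_2)(\xi_2^{-p}-\xi_1^{-p})\,|(Y^{p/2})_{12}|^2 .
\end{eqnarray*}
Hence $\lambda(G_{\lambda,p}-F_{\lambda,p})\ge0$.

Now apply Lemma \ref{vuong} with $A=X^p$ and $k=|\lambda|/p$. For $\lambda>0$, take $B=X^{-p/2}Y^pX^{-p/2}$ and $r=(1-\lambda)/p$, which gives $Q_\lambda\le F_{\lambda,p}$. For $\lambda<0$, take $B=Y^{-p}$ and $r=1/p$, which gives $F_{\lambda,p}\le Q_\lambda$. In both cases $\lambda(G_{\lambda,p}-Q_\lambda)\ge0$, and this is (\ref{lower}).
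\hfill\qed

\section{On the failure of the upper bound for small $p$}

In this section, we return to (\ref{upper}) and measure how badly it fails for $p<|\lambda|$. The condition number estimate in \cite[Corollary 3.4]{Vu} concerns the opposite direction. We need two known inequalities.

\begin{Lem}{\bf (\cite{FS})}\label{fs}
For positive matrices $X$ and $Y$, $0<\lambda\le1$ and $p\ge\lambda$, we have $F_{\lambda,p}\le Q_\lambda$.
\end{Lem}

\begin{Lem}{\bf (\cite{HaP})}\label{jensen}
If $V\ge0$, $\|C\|\le1$ and $1\le j\le2$, then $(C^*VC)^j\le C^*V^jC$.
\end{Lem}

\begin{The}\label{thup}
For positive matrices $X$ and $Y$, $p>0$ and $\lambda\le1$ with $\lambda\ne0$, we have
$$
(F_{\lambda,p}/Q_\lambda)^{\sgn\lambda}\le\kappa(X)^{a},\qquad
a=a(\lambda,p)\equiv(|\lambda|-p)_++\min\{1,1-\lambda\}\left(1-\frac{2p}{|\lambda|}\right)_+ .
$$
The exponent $a$ is optimal in every dimension $n\ge3$.
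\end{The}
{\it Proof}:
First let $0<\lambda\le1$. By Lemma \ref{fs}, we may suppose that $k\equiv\lambda/p>1$. Put $j\equiv\min\{k,2\}$ and $M\equiv X^{-p/2}Y^pX^{-p/2}$, and note that
$$
a=1-p-(1-\lambda)j/k>0 .
$$
By Lemma \ref{tensor}, it suffices to show that $Y^\lambda\le X^{\lambda-1}$ implies $X^{1/2}M^kX^{1/2}\le\kappa(X)^aI$. Neither condition changes under $(X,Y)\mapsto(tX,t^{(\lambda-1)/\lambda}Y)$ with $t>0$, so we may assume $I\le X\le\kappa(X)I$. Then $Y\le I$ and $M\le I$. Lemma \ref{jensen} and the L\"owner-Heinz inequality give
$$
M^k\le M^j\le X^{-p/2}(Y^\lambda)^{j/k}X^{-p/2}\le X^{-p-(1-\lambda)j/k}=X^{a-1}\le\kappa(X)^aX^{-1},
$$
as required.

We turn to the optimality. If $\lambda/2\le p<\lambda$, then $a=\lambda-p$. Take $X=\diag(1,1/h)$ and $Y=vv^*$ with $v=(1,1)/\sqrt2$. Then $Q_\lambda\le1$ and
$$
F_{\lambda,p}=\frac{1+h^{p-1}}2\left(\frac{1+h^p}2\right)^{k-1}\ge2^{-k}h^{\lambda-p}.
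$$
If $p<\lambda/2$, take $X=X_h$ and $Y^\lambda=\diag(1,h^{\lambda-1},0)$. The formula for $K_{1-\lambda}$ shows that $Q_\lambda$ is bounded in $h$. Put
$$
\varepsilon\equiv h^{-p(1-\lambda)/(2\lambda)},\qquad\Delta\equiv\diag(1,\varepsilon),\qquad N\equiv\Delta K_{-p}\Delta .
$$
Then $Y^{p/2}=\Delta\oplus0$, $N_{12}=\varepsilon\beta_{-p}$ and $\alpha_{-p}\le\|N\|\le1$. Using (\ref{polar}) with $C=Y^{p/2}X^{-p/2}$, and then (\ref{Kt}) and Lemma \ref{corner}, we obtain
$$
F_{\lambda,p}=Tr[K_{1-p}\Delta N^{k-1}\Delta]\ge\frac12h^{1-p}\varepsilon^2(N^{k-1})_{22}\ge c\,h^{1-p}\varepsilon^4=c\,h^a .
$$

Finally let $\lambda=-\mu<0$, and put
$$
\lambda'\equiv\frac\mu{1+\mu},\quad p'\equiv\frac p{1+\mu},\quad X'\equiv X^{1+\mu},\quad Y'\equiv(X^{p/2}Y^{-p}X^{p/2})^{(1+\mu)/p}.
$$
The map $(X,Y)\mapsto(X',Y')$ is a bijection on pairs of positive matrices, and
$$
Q_{\lambda'}(X',Y')=F_{\lambda,p}(X,Y),\qquad F_{\lambda',p'}(X',Y')=Q_\lambda(X,Y).
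$$
Moreover $\kappa(X')=\kappa(X)^{1+\mu}$ and $(1+\mu)\,a(\lambda',p')=a(\lambda,p)$. Both assertions therefore follow from the case $0<\lambda'<1$.
\hfill\qed

\begin{Rem}
At $p=0.3$ and $\lambda=0.9$, the counter-example in \cite{Fu} has $F_{\lambda,p}-Q_\lambda\approx0.003$. Theorem \ref{thup} shows that, for these parameters and $n\ge3$, the supremum of $F_{\lambda,p}/Q_\lambda$ over all pairs with $\kappa(X)=h$ grows like $h^{19/30}$. For $0<\lambda<1$, the formula for the optimal exponent changes at $p=\lambda$ and once more at $p=\lambda/2$.
\end{Rem}

Theorems \ref{main} and \ref{thup} together give the two-sided extension of (\ref{HP}).

\begin{Cor}
Let $n\ge3$, $p>0$ and $\lambda\le1$ with $\lambda\ne0$. The inequalities
$$
-Tr[X\ln_\lambda(Y^{p/2}X^{-p}Y^{p/2})^{1/p}]\le D_\lambda(X|Y)\le-Tr[X\ln_\lambda(X^{-p/2}Y^pX^{-p/2})^{1/p}]
$$
both hold for all positive $n\times n$ matrices $X$ and $Y$ if and only if either $\lambda>0$ and $p\ge\lambda$, or $\lambda<0$ and $|\lambda|\le p\le1+|\lambda|$.
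\end{Cor}
{\it Proof}:
The upper bound holds for all $X$ and $Y$ exactly when $a=0$, that is, when $p\ge|\lambda|$. Intersect this range with (\ref{range}).
\hfill\qed

\end{document}
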